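\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}

\begin{document}

\title[An Elementary Proof of the Sphere-Packing Bound]{An Elementary Proof of the Sphere-Packing Bound for Symmetric Classical-Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the sphere-packing bound of Cheng, Hsieh, and Tomamichel for finite-dimensional classical-quantum channels with cyclic symmetry. At any rate $R$ strictly between the divergence point of the exponent $\Esp$ and the capacity, every code of sufficiently large length $n$ has average error probability at least $A\,n^{-(1+|\Esp'(R)|)/2}\e^{-n\Esp(R)}$, with an explicit $A>0$. The proof needs no saddle-point theorem, no strong large deviation estimate, and no normal approximation. The original statement has $1-o(1)$ in place of $A$. We show that this numerator is false in general, and that it is correct at rates near capacity, or when the number of messages is enlarged by a suitable constant factor.
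\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Below capacity, the error probability of a good code decays exponentially in the blocklength $n$, and the \emph{sphere-packing bound} limits the speed of this decay. For classical channels it was proved by Shannon, Gallager, and Berlekamp \cite{SGB67}, with an exponent $\Esp(R)$ and a pre-factor $\exp\{-O(\sqrt n)\}$. The work of Elias \cite{Eli55} on the binary symmetric channel had already produced the much larger pre-factor $n^{-(1+|\Esp'(R)|)/2}$. Altu\u{g} and Wagner \cite{AW11,AW14} came arbitrarily close to this power for symmetric channels and for constant composition codes, using the strong large deviation method of Bahadur and Ranga Rao \cite{BR60}.

For classical-quantum (c-q) channels, the exponent was established by Dalai \cite{Dal13}. Cheng, Hsieh, and Tomamichel \cite[Theorem 1]{CHT17} then stated that long codes of rate $R$ on a symmetric c-q channel obey
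\begin{equation}\label{eq:printed}
\epsilon_{\max}\ \ge\ \frac{1-o(1)}{n^{\frac12(1+|\Esp'(R)|)}}\,\e^{-n\Esp(R)} .
\end{equation}
Their argument finds a saddle-point of an error-exponent function and applies the Bahadur--Ranga Rao inequality twice at a slightly reduced rate. It then identifies two Fenchel--Legendre transforms and returns to the original rate by a Taylor expansion. Their later paper \cite[Theorem 14]{CHT19} also rests on a saddle-point theorem and that inequality. The simplest derivation of a bound of this type known to us is Nakibo\u{g}lu's \cite{Nak20}. It treats classical channels, by means of the Berry--Esseen theorem and Augustin's information measures. Recent constant-factor asymptotics for quantum hypothesis testing \cite{CL26} likewise appeal to strong large deviation theory.

In this paper we prove the bound without any of these tools. The first-order condition in the definition of $\Esp(R)$ says that a certain bounded random variable has mean zero, and this one fact replaces the convex analysis. It remains to show that a sum of $n$ copies of this variable falls in a given interval of constant length with probability at least of order $n^{-1/2}$. We obtain this by deleting one summand and computing a fourth moment.

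The numerator in Eq.~\eqref{eq:printed} needs a correction. The argument of \cite{CHT17} carries a channel-dependent constant up to its Eq.~(35) and then omits it, and later accounts \cite[Sec.~1]{CHT19}, \cite[Sec.~1]{Nak20} describe the result as a bound up to a constant factor. We show by an example that \emph{Eq.~\eqref{eq:printed} is false as written}, and that no universal positive numerator is possible. What we prove is the bound with a constant depending on the channel and the rate. It covers the same channels and rates, has the same exponent and the same power of $n$, and holds even for the average error. It also gives Eq.~\eqref{eq:printed} literally at rates near capacity, and at all rates below capacity if the code is larger by a suitable constant factor.

Several ingredients are borrowed. The reduction to hypothesis testing goes back to \cite{SGB67,Bla74,PPV10}, and the passage to classical distributions is due to Nussbaum and Szko{\l}a \cite{NS09} (see also Nagaoka \cite{Nag06}). Our auxiliary state is the one used in \cite{Dal13,CHT17}. The idea of changing measure on a single interval, placed at logarithmic distance from the mean, is Nakibo\u{g}lu's \cite[Lemma 3.4]{Nak20}. Deleting one summand is the basic step of Stein's method \cite{Ste72,GR97}. It is commonly used with our test function to bound interval probabilities from above \cite{CS01}; we use it for a lower bound.

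Section~\ref{sec:notation} fixes the notation and states the results. Section~\ref{sec:prop} derives what we need about the exponent, Section~\ref{sec:proof} proves the bound, and Section~\ref{sec:disc} comments on the method. Two short lemmas used in Section~\ref{sec:proof} are proved in Appendices~\ref{app:interval} and~\ref{app:reduction}. The rest of Appendix~\ref{app:proofs} concerns the existence of $\Esp'$ and the numerator in Eq.~\eqref{eq:printed}.

\section{Notation and Main Result}\label{sec:notation}

\subsection{Notation}

Logarithms are natural, and $0\log0=0$. Let $\cH$ be a Hilbert space of finite dimension and let $\cX=\{1,\dots,|\cX|\}$, with uniform distribution $U_\cX$. As in \cite{CHT17}, a \emph{symmetric c-q channel} is a family of density operators
\[
W_x=V^{x-1}W_1(V^\dagger)^{x-1},\qquad x\in\cX,
\]
where $V$ is unitary and $V^{|\cX|}=\id$. The span of the supports of the $W_x$ is invariant under $V$, and compressing a measurement to it changes no outcome probability. We may therefore take this span to be all of $\cH$.

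A code $\cC_n$ of length $n$ with $M$ messages consists of codewords $(x_1(m),\dots,x_n(m))\in\cX^n$ and a positive operator-valued measure $\{\Pi_m\}_{m=1}^M$ on $\cH^{\otimes n}$. Its rate is $\frac1n\log M$. Message $m$ has error probability $1-\Tr[\Pi_m\bigotimes_k W_{x_k(m)}]$. The average and the maximum of these numbers are $\bar\epsilon(\cC_n)$ and $\epsilon_{\max}(\cC_n)$.

For a distribution $P$ on $\cX$, put $PW^\alpha:=\sum_xP(x)W_x^\alpha$. In terms of the relative entropy $D(\rho\|\sigma):=\Tr[\rho(\log\rho-\log\sigma)]$, the mutual information is $I(P,W):=\sum_xP(x)D(W_x\|PW)$ and the capacity is $C:=\max_PI(P,W)$. The auxiliary function and the \emph{sphere-packing exponent} are
\[
E_0(t,P):=-\log\Tr\Big[\big(PW^{1/(1+t)}\big)^{1+t}\Big],\qquad
\Esp(R):=\max_P\,\sup_{t\ge0}\,\{E_0(t,P)-tR\}.
\]
Let $R_\infty:=\inf\{R\ge0:\Esp(R)<\infty\}$. The exponent is infinite below $R_\infty$, so it has no finite derivative at $R_\infty$. For $R\le R_\infty$, the right-hand side of Eq.~\eqref{eq:printed} is read as zero in \cite{CHT17}, and there is nothing to prove.

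\subsection{Main Result}

\begin{theo}[Sphere-Packing Bound]\label{theo:main}
Let $W$ be a symmetric c-q channel, let $R\in(R_\infty,C)$, and put $s:=|\Esp'(R)|$. There is an $\ell>0$, depending only on $W$ and $R$, with the following property. For every $c\in\mathbb R$ there is an $N_0$ such that every code of length $n\ge N_0$ with $M\ge\e^{nR+c}$ messages satisfies
\begin{equation}\label{eq:main}
\epsilon_{\max}(\cC_n)\ \ge\ \bar\epsilon(\cC_n)\ \ge\ \frac{2\,\e^{s(c-\ell)}}{n^{\frac12(1+s)}}\,\e^{-n\Esp(R)} .
\end{equation}
\end{theo}

Explicit choices of $\ell$ and $N_0$ appear in Eq.~\eqref{eq:constants}. Taking $c=0$ gives the bound for codes of rate $R$, with numerator $A:=2\e^{-s\ell}$. Taking $c=\ell$ gives Eq.~\eqref{eq:printed} for codes of rate at least $R+\ell/n$. The next statement concerns Eq.~\eqref{eq:printed} at rate exactly $R$. It is proved in Appendix~\ref{app:numerator} and is not used for Theorem~\ref{theo:main}.

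\begin{prop}[The Numerator]\label{prop:numerator}
\leavevmode
\begin{itemize}
\item[(i)] For every symmetric c-q channel with $R_\infty<C$, we have $A\to2$ as $R\uparrow C$. Hence Eq.~\eqref{eq:printed} holds at all rates $R<C$ close enough to $C$.
\item[(ii)] For every $\eta>0$ there are a symmetric c-q channel, a rate $R\in(R_\infty,C)$, and codes $\cC_n$ of rate exactly $R$ such that
\[
\epsilon_{\max}(\cC_n)\le\eta\,n^{-\frac12(1+|\Esp'(R)|)}\,\e^{-n\Esp(R)}\qquad\text{for all }n\ge1 .
\]
\end{itemize}
\end{prop}

\section{Properties of the Sphere-Packing Exponent}\label{sec:prop}

Write $B_t:=U_\cX W^{1/(1+t)}$ and $E_0(t):=E_0(t,U_\cX)=-\log\Tr[B_t^{1+t}]$. The operator $B_t$ is positive definite, depends smoothly on $t$, and commutes with $V$. In particular, for any functions $g_1,g_2$,
\begin{equation}\label{eq:inv}
\Tr[g_1(W_x)\,g_2(B_t)]\quad\text{does not depend on }x .
\end{equation}
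For a given $t\ge0$, choose orthonormal eigenbases with $W_1=\sum_i\lambda_i|e_i\rangle\langle e_i|$ and $B_t=\sum_j\mu_j|f_j\rangle\langle f_j|$, and define
\[
r_t(i,j):=\e^{E_0(t)}\,\lambda_i^{1/(1+t)}\mu_j^{\,t}\,|\langle e_i|f_j\rangle|^2 .
\]
This is a probability distribution, because $\Tr[W_1^{1/(1+t)}B_t^t]=\Tr[B_t^{1+t}]$ by Eq.~\eqref{eq:inv}.

\begin{lemm}[Auxiliary Function]\label{lemm:aux}
For all $t\ge0$,
\[
E_0(t)=\max_PE_0(t,P)\qquad\text{and}\qquad E_0'(t)=\Ex_{r_t}\Big[\log\big(\lambda_i^{1/(1+t)}/\mu_j\big)\Big].
\]
Moreover, $E_0(0)=0$ and $E_0'(0)=C$.
\end{lemm}

\begin{proof}
Let $\alpha=1/(1+t)$. For every $P$, the operator $B_t$ is the average of the conjugates $V^k(PW^\alpha)V^{-k}$, $0\le k<|\cX|$. The triangle inequality for the Schatten norm gives $\|B_t\|_{1+t}\le\|PW^\alpha\|_{1+t}$, which is the first claim.

Since $(1+t)\frac{\mathrm d}{\mathrm dt}W_x^\alpha=-W_x^\alpha\log W_x^\alpha$, the chain rule and Eq.~\eqref{eq:inv} give
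\begin{align*}
\frac{\mathrm d}{\mathrm dt}\Tr[B_t^{1+t}]
&=\Tr[B_t^{1+t}\log B_t]+(1+t)\Tr\Big[B_t^t\,\frac{\mathrm dB_t}{\mathrm dt}\Big]\\
&=\Tr[W_1^\alpha B_t^t\log B_t]-\Tr[(W_1^\alpha\log W_1^\alpha)B_t^t].
\end{align*}
Multiplying by $-\e^{E_0(t)}$ yields the formula for $E_0'(t)$.

At $t=0$ we get $E_0(0)=0$ and $E_0'(0)=D(W_1\|B_0)$. By Eq.~\eqref{eq:inv}, for every $P$ the latter equals $\sum_xP(x)D(W_x\|B_0)=I(P,W)+D(PW\|B_0)$. The last term is nonnegative and vanishes for $P=U_\cX$, so $E_0'(0)=C$.
\end{proof}

Now fix $R\in(R_\infty,C)$ and abbreviate $E:=\Esp(R)=\sup_{t\ge0}\{E_0(t)-tR\}$. Since $E_0'(0)>R$, we have $E>0$. For any $R_1\in(R_\infty,R)$,
\begin{equation}\label{eq:coercive}
E_0(t)-tR\le\Esp(R_1)-t(R-R_1)\longrightarrow-\infty\qquad(t\to\infty).
\end{equation}
So the supremum is attained at some $s\in(0,\infty)$, and
\begin{equation}\label{eq:foc}
E_0(s)-sR=E,\qquad E_0'(s)=R .
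\end{equation}
The line $R'\mapsto E_0(s)-sR'$ lies below $\Esp$ and touches it at $R$. Hence $s=|\Esp'(R)|$, as in Theorem~\ref{theo:main}. (Eq.~\eqref{eq:printed} presupposes that this derivative exists. We check that it does in Appendix~\ref{app:diff}.)

From now on take $t=s$ and $r:=r_s$. The state $\sigma:=\e^{E_0(s)}B_s^{1+s}$ commutes with $V$. The Nussbaum--Szko{\l}a distributions of the pair $(W_1,\sigma)$ are
\[
p(i,j):=\lambda_i\,|\langle e_i|f_j\rangle|^2,\qquad
q(i,j):=\e^{E_0(s)}\mu_j^{1+s}\,|\langle e_i|f_j\rangle|^2 .
\]
As all $\mu_j$ are positive, $p$ and $r$ have the same support, which we call $\Omega$.

\begin{lemm}[Change of Measure]\label{lemm:tilt}
On $\Omega$, let $Z(i,j):=\log\big(\lambda_i^{1/(1+s)}/\mu_j\big)-R$. Then
\begin{equation}\label{eq:tilt}
p=r\,\e^{-E+sZ},\qquad q=r\,\e^{-R-Z}\qquad\text{on }\Omega,
\end{equation}
and $Z$ has mean zero and positive variance under $r$.
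\end{lemm}

\begin{proof}
By the definitions, $q/r=\e^{-(Z+R)}$ and $p/r=\e^{-E_0(s)+s(Z+R)}$. Also $\Ex_rZ=E_0'(s)-R$ by Lemma~\ref{lemm:aux}. Thus Eq.~\eqref{eq:foc} gives both Eq.~\eqref{eq:tilt} and $\Ex_rZ=0$. Summing $p$ over $\Omega$ shows that $\Ex_r\e^{sZ}=\e^E>1$, so $Z$ is not identically zero.
\end{proof}

\section{Proof of the Main Result}\label{sec:proof}

By symmetry, any code yields a test between $W_1^{\otimes n}$ and $\sigma^{\otimes n}$. This leads to the following standard inequality, in which $p^n$ and $q^n$ are product distributions. Appendix~\ref{app:reduction} contains its proof.

\begin{lemm}[From Codes to Distributions]\label{lemm:reduction}
For every code $\cC_n$ with $M$ messages and all $a,b>0$,
\[
a\,\bar\epsilon(\cC_n)+\frac bM\ \ge\ \frac12\sum_\omega\min\{a\,p^n(\omega),\,b\,q^n(\omega)\}.
\]
\end{lemm}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Let $L:=\max_\Omega|Z|$ and $v:=\Ex_rZ^2$, so that $0<v\le L^2$. Define $\ell$, and choose $N_0$, by
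\begin{equation}\label{eq:constants}
\ell:=96L,\qquad \sqrt{nv}\ge8\big(\ell+|c|+\tfrac12\log n\big)\quad\text{for all }n\ge N_0 .
\end{equation}
Let $n\ge N_0$. For $\omega\in\Omega^n$ write $S(\omega):=\sum_{k=1}^nZ(\omega_k)$, and set
\[
u:=c-\tfrac12\log n,\qquad a:=\e^{nE-s(u-\ell)},\qquad b:=\e^{nR+u}.
\]
Whenever $u-\ell\le S\le u$, Eq.~\eqref{eq:tilt} gives
\[
a\,p^n=r^n\,\e^{s(S-u+\ell)}\ge r^n,\qquad b\,q^n=r^n\,\e^{u-S}\ge r^n .
\]
Under $r^n$, the variable $S$ is a sum of independent, identically distributed (i.i.d.) terms of mean zero. Lemma~\ref{lemm:reduction}, followed by Lemma~\ref{lemm:interval} of Appendix~\ref{app:interval}, therefore yields
\[
a\,\bar\epsilon(\cC_n)+\frac bM\ \ge\ \frac12\,r^n\{u-\ell\le S\le u\}\ \ge\ \frac{\ell}{32\sqrt{nv}}\ \ge\ \frac3{\sqrt n}.
\]
Since $b/M\le\e^{u-c}=1/\sqrt n$, we conclude that $\bar\epsilon(\cC_n)\ge2/(a\sqrt n)$. This is Eq.~\eqref{eq:main}.
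\end{proof}

\section{Discussion}\label{sec:disc}

The proof uses one rate, one tilted distribution, and one interval. Each part of the pre-factor has a visible source: the probability of the interval contributes $n^{-1/2}$, and its position near $-\frac12\log n$ contributes $n^{-s/2}$. We never need $\sigma$ to solve an optimization problem, only that it commutes with $V$ and that $Z$ is centered. Since the rate is never reduced, no second derivative of the exponent enters.

Normal approximation can be avoided because $Z$ is bounded, which is automatic in finite dimension. Nakibo\u{g}lu's argument \cite{Nak20} also covers classical channels with unbounded log-likelihood ratios, such as Gaussian channels, and Lemma~\ref{lemm:interval} does not. On the other hand, cyclicity plays no real role here. The proof applies to any finite group that acts transitively on $\cX$ and acts on the outputs by the corresponding unitary conjugations.

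Proposition~\ref{prop:numerator}(ii) shows that the power of $n$ cannot be improved for the class of symmetric channels as a whole, and that the numerator cannot be universal. We have not tried to optimize $A$.

\appendix

\section{An Elementary Concentration Inequality}\label{app:interval}

Up to constants, the following bound is also a consequence of the Berry--Esseen theorem. We prove it directly.

\begin{lemm}[Interval Bound]\label{lemm:interval}
Let $Z_1,\dots,Z_n$ be i.i.d.\ with mean zero, variance $v>0$, and $|Z_k|\le L$. Put $S:=\sum_kZ_k$ and $h:=\sqrt{nv}/8$. Every closed interval $J\subset[-h,h]$ of length $\ell\ge8L$ satisfies
\[
\Pr\{S\in J\}\ \ge\ \frac{\ell}{16\sqrt{nv}} .
\]
\end{lemm}

\begin{proof}
Let $m$ be the midpoint of $J$, let $w:=\ell/4$, and define the ramp
\[
\varphi(y):=\max\{-w,\min\{w,y-m\}\}.
\]
We estimate $\Ex[S\varphi(S)]$ from both sides.

The sum $S':=S-Z_n$ is independent of $Z_n$, so $\Ex[Z_n\varphi(S')]=0$. The ramp is $1$-Lipschitz, and $\varphi(S)=\varphi(S')$ unless $|S'-m|\le w+L$. In that case $|S-m|\le w+2L\le\ell/2$, that is, $S\in J$. Hence
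\begin{equation}\label{eq:upper}
\Ex[S\varphi(S)]=n\,\Ex\big[Z_n\big(\varphi(S)-\varphi(S')\big)\big]\le nv\,\Pr\{|S'-m|\le w+L\}\le nv\,\Pr\{S\in J\}.
\end{equation}

For the other side, $y\varphi(y)=w|y|$ if $|y|>h$, and $y\varphi(y)\ge-w|y|$ otherwise. So $y\varphi(y)\ge w(|y|-2h)$ for all $y$. The hypotheses imply $L^2\le nv$, and therefore $\Ex S^4\le nvL^2+3n^2v^2\le4n^2v^2$. H\"older's inequality gives $\Ex|S|\ge(\Ex S^2)^{3/2}/(\Ex S^4)^{1/2}\ge\sqrt{nv}/2$. Thus
\[
\Ex[S\varphi(S)]\ge w\big(\Ex|S|-2h\big)\ge\frac{\ell\sqrt{nv}}{16}.
\]
Comparing with Eq.~\eqref{eq:upper} proves the claim.
\end{proof}

\section{Proofs of the Remaining Statements}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lemm:reduction}}\label{app:reduction}

Let $V_m:=\bigotimes_kV^{x_k(m)-1}$. Conjugation by $V_m$ maps $W_1^{\otimes n}$ to the output state of message $m$, and it fixes $\sigma^{\otimes n}$. So $T:=\frac1M\sum_mV_m^\dagger\Pi_mV_m$ satisfies
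\[
0\le T\le\id,\qquad \Tr[W_1^{\otimes n}(\id-T)]=\bar\epsilon(\cC_n),\qquad \Tr[\sigma^{\otimes n}T]=\frac1M .
\]
The rest is the argument of \cite{NS09}. Let $|e\rangle$ and $|f\rangle$ run over the $n$-fold tensor products of the $|e_i\rangle$ and of the $|f_j\rangle$. Let $\lambda_e$ and $\nu_f$ be the corresponding eigenvalues of $W_1^{\otimes n}$ and $\sigma^{\otimes n}$. Using $T\ge T^2$ and $\id-T\ge(\id-T)^2$, and then $|y|^2+|z|^2\ge\frac12|y+z|^2$, we obtain
\begin{align*}
a\,\bar\epsilon(\cC_n)+\frac bM
&\ge\sum_{e,f}\Big(a\lambda_e\,|\langle e|(\id-T)|f\rangle|^2+b\nu_f\,|\langle e|T|f\rangle|^2\Big)\\
&\ge\frac12\sum_{e,f}\min\{a\lambda_e,b\nu_f\}\,|\langle e|f\rangle|^2 .
\end{align*}
The last sum is $\sum_\omega\min\{a\,p^n(\omega),b\,q^n(\omega)\}$. \qed

\subsection{Existence of the derivative}\label{app:diff}

Let $s$ be a maximizer as in Section~\ref{sec:prop}, let $t\ge0$, and put $\alpha=1/(1+t)$. H\"older's inequality for Schatten norms and Eqs.~\eqref{eq:inv} and \eqref{eq:tilt} give
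\[
\e^{-\alpha E_0(t)}=\|B_t\|_{1+t}\ge\Tr[B_t\sigma^{1-\alpha}]=\sum_\Omega p^\alpha q^{1-\alpha}=\e^{-\alpha(E+tR)}\,\Ex_r\e^{\alpha(s-t)Z}.
\]
For $t\ne s$ the last expectation exceeds $1$, since $Z$ is centered and not constant. So $E_0(t)-tR<E$, and the maximizer $s=s(R)$ is unique.

As $R'\to R$, the maximizers $s(R')$ stay bounded by Eq.~\eqref{eq:coercive}, and each of their limit points is a maximizer at $R$. Hence $s(R')\to s(R)$. The inequalities
\[
-s(R)\,(R'-R)\le\Esp(R')-\Esp(R)\le-s(R')\,(R'-R)
\]
now show that $\Esp'(R)$ exists and equals $-s(R)$. \qed

\subsection{Proof of Proposition~\ref{prop:numerator}}\label{app:numerator}

(i) We use the theorem of Cheng and Hsieh \cite{CH16} that $t\mapsto E_0(t,P)$ is concave on $[0,\infty)$ for every c-q channel and every $P$. The function $E_0$ is real analytic because $B_t$ is analytic and positive definite. It is not linear, since $E_0(t)=tC$ would force $R_\infty=C$. So $E_0'$ is strictly decreasing, and the relations $E_0'(s)=R$ and $E_0'(0)=C$ show that $s\to0$ as $R\uparrow C$. For $s\in[0,1]$ the eigenvalues of $B_s$ stay in a compact subset of $(0,\infty)$, so $L$ stays bounded. Therefore $A=2\e^{-96sL}\to2$.

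\smallskip
(ii) We build a symmetric channel that behaves, under random coding, like $k$ uses of a binary symmetric channel. Elias's calculation \cite{Eli55}, which we repeat, then gives a pre-factor with $nk$ in place of $n$.

Let $k$ be even, and identify the input $x$ with $x-1\in\mathbb Z_{2^k}$. Let $\cH$ have orthonormal basis $\{|z\rangle:z\in\mathbb Z_{2^k}\}$, and let $V|z\rangle=|z+1\rangle$. Take $W_1=\sum_z\lambda_z|z\rangle\langle z|$, where $\lambda$ is the distribution under which the $k$ binary digits of $z$ are i.i.d.\ Bernoulli$(1/10)$. The channel adds noise with law $\lambda$ modulo $2^k$.

Here $B_t$ is a multiple of $\id$. We use $\{|z\rangle\}$ for both eigenbases and identify $\Omega$ with $\mathbb Z_{2^k}$. Then $p=\lambda$, the distribution $q$ is uniform, and under $r_t$ the digits are i.i.d.\ Bernoulli$(\delta_t)$ with $\delta_t=1/(1+9^{1/(1+t)})$. Lemma~\ref{lemm:aux} gives
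\[
E_0'(t)=\Ex_{r_t}\log\big(2^kr_t(z)\big)=k\big(\log2-H(\delta_t)\big),
\]
where $H$ is the binary entropy. This decreases strictly to $0$, so $R_\infty=0$. Choose $R=\frac k2\log2$, which makes $M:=\e^{nR}$ an integer. Since $\delta_0=\frac1{10}$, $\delta_1=\frac14$, and $H(\frac1{10})<\frac12\log2<H(\frac14)$, we have $R<C$ and $s\in(0,1)$. Moreover, $s$ does not depend on $k$.

Put $N:=nk$ and $\theta:=(\log9)/(1+s)$. Below, $K_1,K_2,K_3$ are constants independent of $n$ and $k$. If $z^n$ has $d$ nonzero binary digits in total, then $S(z^n)=\theta(N\delta_s-d)$. By Stirling's formula, each value of the binomial variable $d$ has probability at most $K_1/\sqrt N$ under $r^n$. Eq.~\eqref{eq:tilt} and a geometric series then give, for every $y$,
\[
p^n\{S=y\}\le\frac{K_1}{\sqrt N}\,\e^{-nE+sy},\qquad 2M\,q^n\{S\ge y\}\le\frac{K_2}{\sqrt N}\,\e^{-y}.
\]

Draw $2M$ codewords independently and uniformly. The decoder measures in the basis above and selects a codeword maximizing $S(\text{output}-\text{codeword})$. For the transmitted codeword, this difference is the noise and has law $p^n$. For any other codeword, it has law $q^n$ and is independent of the noise. We condition on the noise and apply the union bound. The expected average error is then at most
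\[
\sum_y\frac{K_1}{\sqrt N}\,\e^{-nE+sy}\min\Big\{1,\frac{K_2}{\sqrt N}\,\e^{-y}\Big\}
=\frac{K_1\e^{-nE}}{N^{(1+s)/2}}\sum_{y'}\min\big\{\e^{sy'},K_2\,\e^{-(1-s)y'}\big\},
\]
where $y$ runs over the values of $S$ and $y'=y+\frac12\log N$. These values are spaced $\theta$ apart. Splitting the last sum at $y'=0$ bounds it by $(1-\e^{-s\theta})^{-1}+K_2(1-\e^{-(1-s)\theta})^{-1}$.

Fix a codebook whose average error is at most the expectation. Keep its $M$ best messages, and assign the discarded decoding outcomes to any one of them. The resulting code has rate exactly $R$, and its maximal error is at most twice that average:
\[
\epsilon_{\max}(\cC_n)\le K_3\,k^{-(1+s)/2}\;n^{-(1+s)/2}\,\e^{-n\Esp(R)} .
\]
It remains to take $k$ so large that $K_3k^{-(1+s)/2}\le\eta$. \qed

\begin{thebibliography}{99}

\bibitem{SGB67} C.~E. Shannon, R.~G. Gallager, and E.~R. Berlekamp, ``Lower bounds to error probability for coding on discrete memoryless channels.~I,'' \emph{Information and Control}, vol.~10, pp.~65--103, 1967.

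\bibitem{Eli55} P.~Elias, ``Coding for two noisy channels,'' in \emph{Information Theory, Third London Symposium}, 1955.

\bibitem{AW11} Y.~Altu\u{g} and A.~B. Wagner, ``Refinement of the sphere packing bound for symmetric channels,'' in \emph{Proc. 49th Allerton Conference}, 2011.

\bibitem{AW14} Y.~Altu\u{g} and A.~B. Wagner, ``Refinement of the sphere-packing bound: Asymmetric channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, pp.~1592--1614, 2014.

\bibitem{BR60} R.~R. Bahadur and R.~Ranga Rao, ``On deviations of the sample mean,'' \emph{Ann. Math. Statist.}, vol.~31, pp.~1015--1027, 1960.

\bibitem{Dal13} M.~Dalai, ``Lower bounds on the probability of error for classical and classical-quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, pp.~8027--8056, 2013.

\bibitem{CHT17} H.-C. Cheng, M.-H. Hsieh, and M.~Tomamichel, ``Sphere-packing bound for symmetric classical-quantum channels,'' arXiv:1701.02957, 2017.

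\bibitem{CHT19} H.-C. Cheng, M.-H. Hsieh, and M.~Tomamichel, ``Quantum sphere-packing bounds with polynomial prefactors,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, pp.~2872--2898, 2019; arXiv:1704.05703.

\bibitem{Nak20} B.~Nakibo\u{g}lu, ``A simple derivation of the refined sphere packing bound under certain symmetry hypotheses,'' \emph{Turkish J. Math.}, vol.~44, 2020; arXiv:1904.12780.

\bibitem{CL26} H.-C. Cheng and P.-C. Liu, ``Multiple quantum hypothesis testing: One-shot pairwise bounds and sharp asymptotics,'' arXiv:2606.06246, 2026.

\bibitem{Bla74} R.~E. Blahut, ``Hypothesis testing and information theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, pp.~405--417, 1974.

\bibitem{PPV10} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, pp.~2307--2359, 2010.

\bibitem{NS09} M.~Nussbaum and A.~Szko{\l}a, ``The Chernoff lower bound for symmetric quantum hypothesis testing,'' \emph{Ann. Statist.}, vol.~37, pp.~1040--1057, 2009.

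\bibitem{Nag06} H.~Nagaoka, ``The converse part of the theorem for quantum Hoeffding bound,'' arXiv:quant-ph/0611289, 2006.

\bibitem{Ste72} C.~Stein, ``A bound for the error in the normal approximation to the distribution of a sum of dependent random variables,'' in \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol.~2, pp.~583--602, 1972.

\bibitem{GR97} L.~Goldstein and G.~Reinert, ``Stein's method and the zero bias transformation with application to simple random sampling,'' \emph{Ann. Appl. Probab.}, vol.~7, pp.~935--952, 1997.

\bibitem{CS01} L.~H.~Y. Chen and Q.-M. Shao, ``A non-uniform Berry--Esseen bound via Stein's method,'' \emph{Probab. Theory Related Fields}, vol.~120, pp.~236--254, 2001.

\bibitem{CH16} H.-C. Cheng and M.-H. Hsieh, ``Concavity of the auxiliary function for classical-quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, pp.~5960--5965, 2016.

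\end{thebibliography}

\end{document}
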